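\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RR}{\mathcal{R}_\rho}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Estimation of collective risks beyond the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the law of the sum of $n$ i.i.d.\ nonnegative claims from $u$ observed claims, where $n$ is of order $u$ or larger. For nondegenerate claims with finite variance, no estimator is locally uniformly consistent in the Kolmogorov distance. We show that this obstruction disappears when the tail is regularly varying with index $\alpha<2$. For $n$ of order $u$, one estimator has, with any prescribed probability below one, a vanishing error for every such law. Given a bound on the speed of regular variation, we determine the minimax rate for all $n\ge u$, and thus the largest collective that can be handled. We also find the optimal rate for premiums based on law-invariant coherent risk measures on $L^p$, $p<\alpha$. Finally, suppose that the tail has a complete asymptotic expansion in unknown powers and that a lower bound $\alpha_1>1$ for $\alpha$ is known. Then a second estimator recovers the individual premium, for such risk measures on $L^1$, at rate $u^{-r}$ for every $r<1/2$, although the variance is infinite.
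\end{abstract}

\section{Introduction}

Consider a collective of $n$ independent nonnegative risks with common distribution $\mu$. Its total claim has distribution $\mu^{*n}$, and a law-invariant risk measure $\rho$ with risk functional $\RR$ leads to the individual premium $\frac1n\RR(\mu^{*n})$. This premium consists of the mean $m$ of $\mu$ and a safety loading. It has to be estimated from $u$ historical claims $Y_1,\ldots,Y_u$. These usually come from a few years of the same collective, so that $u$ is not much larger than $n$.

The regime $u/n\to c\in(0,\infty)$ was studied by Kr\"atschmer and Z\"ahle \cite{KZ} and by Lauer and Z\"ahle \cite{LZ}. Let $\wh\mu_u$ and $\wh m_u$ be the empirical measure and the empirical mean. For claims with variance $s^2$ and a finite moment of some order $\lambda>2$, and for a large class of risk measures, it is shown in \cite{LZ} that
\begin{equation}\label{LZ}
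 \frac{\RR(\wh\mu_u^{\,*n})-\RR(\mu^{*n})}{n}=\wh m_u-m+o(n^{-1/2})\ \text{ a.s.},\qquad
 \frac{\RR(\mu^{*n})}{n}-m=\frac{s\,\RR(\mathcal N_{0,1})+o(1)}{\sqrt n}.
\end{equation}
The estimation error is thus of the same order as the entire safety loading. The simulations in \cite{LZ} show a large bias as the tail index approaches $2$. Infinite variance is excluded there, and the benefit of a model for $\mu$ is left open. For $u=n$ the estimator $\wh\mu_u^{\,*n}$ is the bootstrap distribution of the sum, which has a random limit in the non-Gaussian stable case \cite{Ath}. One might therefore expect that heavier tails require more data.

In this article we ask how large $n$ may be, given $u$, if $\mu^{*n}$ itself is to be estimated with a small error in the Kolmogorov distance. The law is neither centered nor normalized, so a small error means that the estimated Value at Risk has nearly its nominal solvency probability at every level. For finite variance the answer is $n=o(u)$, even if the tail of $\mu$ is known exactly. For regularly varying tails with index $\alpha<2$ the answer is the opposite of the above expectation: \emph{the collective may be much larger than the sample, and the more so the heavier the tail is.}

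To be more precise, let $A(s)$ bound the deviation of the tail from a power law beyond the upper $s$-quantile, and define $k$ by $A(k/u)=k^{-1/2}$. Any $A$ with $A(0+)=0$ is allowed, so that every regularly varying tail with index below $2$ is covered, and $k\to\infty$. We will show that for $n\ge u/k$ the minimax error is of order $\min\{1;k^{-1/2}\psi_\alpha(nk/u)\}$, where
\begin{equation}\label{psi}
 \psi_\alpha(z):=z^{1-1/\alpha}+\int_1^z v^{-1/\alpha}\log\frac zv\,dv\ \asymp\
 \begin{cases} z^{1-1/\alpha},&1<\alpha<2,\\ (1+\log z)^2,&\alpha=1,\\ 1+\log z,&0<\alpha<1,\end{cases}
 \qquad z\ge1.
\end{equation}
For $n\ge u$ this error tends to zero if and only if
\begin{equation}\label{horizon}
 \frac nu=o\big(k^{\frac{2-\alpha}{2\alpha-2}}\big)\ \ (1<\alpha<2),\qquad
 \log\frac nu=o(k^{1/4})\ \ (\alpha=1),\qquad
 \log\frac nu=o(k^{1/2})\ \ (\alpha<1).
\end{equation}
The reason is the following. With finite variance the fluctuations of the total claim come from the body of $\mu$, about which a tail model says nothing. For $\alpha<2$ they come from the few largest claims, whose law can be inferred from the $k$ largest observations.

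Our estimator needs to know neither $\alpha$ nor $A$ if one accepts an iterated logarithm, which is unavoidable for polynomial $A$. For $1<\alpha<2$ and $n$ of order $u$, it estimates coherent premiums with an error that is negligible against the safety loading. The first relation in (\ref{LZ}) persists, with $\wh m_u$ replaced by the mean of the estimator. A variant fits sums of several powers to the tail. For tails with a complete asymptotic expansion and $1<\alpha<2$, it restores the almost sure rate $u^{-r}$, $r<1/2$, which \cite{LZ} obtained under more than two moments.

Several of our ingredients have a history. Extrapolation with a fitted Pareto tail goes back to Weissman \cite{Wei}. Peng \cite{Peng} and Johansson \cite{Joh} used it to estimate a mean under infinite variance faster than $\wh m_u$ does; see also \cite{BMNY,FW}. These are the closest results known to us, and they concern a single claim. Hall and Jing \cite{HJ} estimate the law of a normalized heavy-tailed mean, and \cite{HTSC} approximates quantiles of heavy-tailed sums for known $\mu$. Optimal rates for the tail index are due to Hall and Welsh \cite{HW} and Drees \cite{Dre}, and the iterated logarithm for its adaptive estimation is due to Carpentier and Kim \cite{CK}; see also \cite{BT}. Our lower bounds use perturbations of the kind introduced in these papers. The choice of the simplest model inside a confidence band follows \cite{Don} and is close to the threshold selection in \cite{GS}. The stability of sums of powers is a form of Tur\'an's first main theorem \cite{Tur}. To our knowledge the upper and lower bounds for $\mu^{*n}$ and its risk measures, the thresholds (\ref{horizon}), and the nearly parametric rate are new.

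Section \ref{results} contains the estimators and the results, and Section \ref{illustration} evaluates the results for common claim distributions. All proofs are given in Section \ref{proofs}.

\section{Results}\label{results}

For a law $\mu$ on $[0,\infty)$ let $T_\mu(x):=\mu((x,\infty))$ and $Q_\mu(s):=\inf\{x\ge0:T_\mu(x)\le s\}$. We drop the index for the true claim distribution. The Kolmogorov distance is denoted by $\dK$. If $T$ is regularly varying with exponent $-\alpha<0$, we say that $\mu$ has \emph{index} $\alpha$ and set
\[
 A_\mu(s):=\sup\Big\{\Big|\log\frac{T(xy)}{T(x)}+\alpha\log y\Big|:\ x>0,\ T(x)\le s,\ 1\le y\le2\Big\},\qquad s\in(0,1].
\]

\begin{assumption}\label{ass}
Let $0<\alpha_1<\alpha_2<2$, and let $A:(0,1]\to(0,\infty)$ be continuous and nondecreasing with $A(0+)=0$. The observations $Y_1,Y_2,\ldots$ are i.i.d.\ with a law $\mu$ on $[0,\infty)$ such that
\begin{itemize}
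\item[(a)] $\mu$ has an index $\alpha\in[\alpha_1,\alpha_2]$,
\item[(b)] $A_\mu\le A$.
\end{itemize}
The set of these laws is denoted by $\MM(A)$.
\end{assumption}

The function $A_\mu$ is bounded, and $A_\mu(0+)=0$ by the uniform convergence theorem \cite[Theorem 1.5.2]{BGT}. So every law with an index below $2$ satisfies the assumption for suitable $\alpha_1,\alpha_2,A$, even with $A_\mu\le A/2$. Atoms and lattice laws are allowed.

To define the estimators, fix an error probability $\delta\in(0,1)$ and a number $k_0\ge0$. The default is $k_0=0$; other values serve to exploit knowledge of $A$. Set
\[
 N(x):=\#\{i\le u:Y_i>x\},\qquad
 \ell(v):=\Big(\log\frac1\delta+\log\Big(e+\Big|\log\frac{1+v}{1+k_0}\Big|\Big)\Big)^{1/2}.
\]
Lemma \ref{band} below shows that, for every law $\mu$, the event
\[
 \Omega_u:=\big\{\,|\sqrt{N(x)}-\sqrt{uT(x)}|\le12\,\ell(N(x))\text{ for all }x\ge0\,\big\}
\]
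has probability at least $1-\delta$. Let $\mathcal P$ be one of the countable families
\[
 \mathcal P_0:=\{cx^{-a}:c,a\in\Q\cap(0,\infty)\},\qquad
 \mathcal P_J:=\Big\{\sum_{j=1}^Jc_jx^{-a_j}:c_j\in\Q,\ a_j\in\Q\cap[\alpha_1,\infty)\Big\},\quad J\ge1.
\]
We call a pair $(\tau,P)$ with rational $\tau>0$ and $P\in\mathcal P$ \emph{admissible} if
\[
 |\sqrt{N(x)}-\sqrt{uP(x)^+}|\le13\,\ell(N(x))\quad\text{for all }x\ge\tau.
\]
Such pairs exist, since any $P$ is admissible for large $\tau$. Among the admissible pairs that maximize $N(\tau)$, let $(\wh\tau,\wh P)$ be the first in a fixed enumeration. Rational parameters only serve to make this choice measurable. Put $\overline T:=N/u$ on $[0,\wh\tau)$ and $\overline T:=\wh P^+$ on $[\wh\tau,\infty)$. The estimator of $\mu$ is the law on $[0,\infty)$ with tail function
\begin{equation}\label{est}
 \wt T(x):=\min\Big\{1;\ \sup_{y\ge x}\overline T(y)\Big\}.
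\end{equation}
We denote it by $\wt\mu_u$ if $\mathcal P=\mathcal P_0$ and by $\wt\mu_{u,J}$ if $\mathcal P=\mathcal P_J$. In words, we replace as much of the empirical tail as the data permit. For $k_0=0$ the estimator $\wt\mu_u$ depends on the data and on $\delta$ only. Its mean is denoted by $\wt m_u$.

In the next two theorems $k\in[1,u]$ is a real number which need not be known, and
\[
 t:=k/u,\qquad \eps:=\ell(k)/\sqrt k .
\]
The constants $C,\eps_0>0$ depend only on $\alpha_1,\alpha_2,A$, and on $\rho$ where a risk measure occurs. Coherent means monotone, cash additive, subadditive and positively homogeneous, with losses counted positively.

\begin{theorem}\label{upper}{\bf (Fitted Pareto tail)}
Suppose that Assumption \ref{ass} holds and that $A(t)\le\eps$. Then the following assertions hold on $\Omega_u$, simultaneously for all $n\ge1/t$:
\begin{itemize}
\item[(i)] $\dK(\wt\mu_u^{\,*n},\mu^{*n})\le C\eps\,\psi_\alpha(nt)$.
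\item[(ii)] If $\rho:L^p\to\mathbb R$ is law-invariant and coherent, $1\le p<\alpha_1$, and $\eps\le\eps_0$, then
\[
 \tfrac1n\big|\RR(\wt\mu_u^{\,*n})-\RR(\mu^{*n})\big|\le C\eps\,tQ(t).
\]
\item[(iii)] In the setting of (ii), uniformly as $\eps\to0$ and $nt\to\infty$,
\[
 \tfrac1n\big(\RR(\wt\mu_u^{\,*n})-\RR(\mu^{*n})\big)=\wt m_u-m+o\big(\eps\,tQ(t)\big).
\]
\end{itemize}
In particular, for $k_0=0$, fixed $\delta$ and any $M\ge1$, there are numbers $\zeta_u\to0$ such that
\begin{equation}\label{consistent}
 \pr\Big[\sup_{u/M\le n\le Mu}\dK(\wt\mu_u^{\,*n},\mu^{*n})\le\zeta_u\Big]\ge1-\delta\qquad\text{for all $u$ and all }\mu\in\MM(A).
\end{equation}
\end{theorem}

The next result uses more structure of the tail. None of the exponents and coefficients has to be known, and the exponents need not be separated.

\begin{theorem}\label{higher}{\bf (Fitted sum of powers)}
Suppose that Assumption \ref{ass} holds with $\alpha_1>1$, and let $\rho:L^1\to\mathbb R$ be law-invariant and coherent.
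\begin{itemize}
\item[(i)] Let $t,\eps\le\eps_0$. Assume that some $P(x)=\sum_{j=1}^Jc_jx^{-a_j}$ with real $c_j$ and $a_j\ge\alpha_1$ satisfies $e^{-\eps}T\le P\le e^{\eps}T$ on $[Q(t),\infty)$. Put $\Delta:=(CJ)^{2J}\eps\,tQ(t)$. Then, on $\Omega_u$,
\[
 \sup_{n\ge1}\tfrac1n\big|\RR(\wt\mu_{u,J}^{\,*n})-\RR(\mu^{*n})\big|\le\Delta,\qquad
 \dK(\wt\mu_{u,J}^{\,*n},\mu^{*n})\le\frac{n\Delta}{Q(1/n)}\quad\text{for all }n\ge1/t.
\]
\item[(ii)] Assume that $T(x)=\sum_{j=1}^{i}c_jx^{-a_j}+O(x^{-a_{i+1}})$ as $x\to\infty$ for every $i$, where $c_1>0$ and $\alpha=a_1<a_2<\cdots\to\infty$. Choose $J=\lceil\log\log u\rceil$, $\delta=u^{-2}$ and $k_0=0$. Then almost surely, for all $r<1/2$ and $1\le\varrho<\alpha/(2\alpha-2)$,
\[
 u^r\sup_{n\ge1}\tfrac1n\big|\RR(\wt\mu_{u,J}^{\,*n})-\RR(\mu^{*n})\big|\to0,\qquad
 \sup_{u\le n\le u^\varrho}\dK(\wt\mu_{u,J}^{\,*n},\mu^{*n})\to0 .
\]
\end{itemize}
\end{theorem}

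We turn to lower bounds. Here $\wh\nu$ and $\wh R$ are arbitrary estimators, based on $Y_1,\ldots,Y_u$, of a law and of a real number, and $\pr_\nu$ refers to claims with law $\nu$. The constants $c>0$ do not depend on $u$, $n$ or the estimator.

\begin{theorem}\label{lower}{\bf (Optimality)}
Let $\mu$ have an index $\alpha\in(\alpha_1,\alpha_2]$, where $\alpha_1,\alpha_2,A$ are as in Assumption \ref{ass}.
\begin{itemize}
\item[(i)] Assume $A_\mu\le A/2$, and let $k$ solve $A(k/u)=k^{-1/2}$. For all large $u$ there is $\mu_u\in\MM(A)$, with index in $[\alpha-k^{-1/2},\alpha]$ and $Q_{\mu_u}(t)=Q(t)$, such that for all $n\ge1/t$
\[
 \max_{\nu\in\{\mu,\mu_u\}}\pr_\nu\big[\dK(\wh\nu,\nu^{*n})\ge c\min\{1;k^{-1/2}\psi_\alpha(nt)\}\big]\ge\tfrac13 .
\]
For $\rho$ as in Theorem \ref{upper}(ii) we also have
\[
 \max_{\nu\in\{\mu,\mu_u\}}\pr_\nu\big[\tfrac1n|\wh R-\RR(\nu^{*n})|\ge c\,k^{-1/2}\,tQ(t)\big]\ge\tfrac13 .
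\]
\item[(ii)] Let $A_\beta(s):=Ks^\beta$, $0<\beta_1<\beta_2$ and $A_\mu\le A_{\beta_2}/2$. Let $k_\beta$ solve $A_\beta(k/u)=(k^{-1}\log\log u)^{1/2}$. For all large $u$, all $n\ge u$ and every $\wh\nu$ there are $\beta\in[\beta_1,\beta_2]$ and $\nu\in\MM(A_\beta)$, with index at most $\alpha$, such that
\[
 \pr_\nu\big[\dK(\wh\nu,\nu^{*n})\ge c\min\{1;(k_\beta^{-1}\log\log u)^{1/2}\,\psi_\alpha(nk_\beta/u)\}\big]\ge\tfrac13 .
\]
\item[(iii)] No sequence of estimators $\wh\nu_u$ satisfies $\dK(\wh\nu_u,\nu^{*u})\to0$ in $\pr_\nu$-probability for all laws $\nu$ with an index in $[\alpha_1,\alpha_2]$.
\end{itemize}
\end{theorem}

Note that $\psi_\alpha$ is nondecreasing in $\alpha$. Hence part (i) matches Theorem \ref{upper} with fixed $\delta$ and $k_0=k$, in which case $\ell(k)$ is a constant. This gives the minimax rate stated in the introduction, and it does so locally at every law with index below $2$. Part (ii) matches Theorem \ref{upper} with fixed $\delta$, $k_0=0$ and $k=k_\beta/2$. Part (iii) shows that the exceptional probability in (\ref{consistent}) cannot be sent to zero by an estimator that serves all $A$.

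\begin{theorem}\label{barrier}{\bf (Limits of any tail model)}
\begin{itemize}
\item[(i)] Let $\mu$ be nondegenerate with finite variance and $h_n:=\sqrt n$, or let $\mu$ have an index below $2$ and $h_n:=\max\{1;Q(1/n)\}$. There are laws $\mu_u$ at total variation distance $O(u^{-1/2})$ from $\mu$, which coincide with $\mu$ outside a fixed bounded set, such that for all $u$ and $n$
\[
 \max_{\nu\in\{\mu,\mu_u\}}\pr_\nu\Big[\dK(\wh\nu,\nu^{*n})\ge c\min\Big\{1;\frac{n}{h_n\sqrt u}\Big\}\Big]\ge\tfrac13 .
\]
\item[(ii)] Let $\mu$ have index $2$ and $A_\mu(s)\le Ks^\beta/2$ for some $K,\beta>0$. For all large $u$ there is $\mu_u$ with index $2$ and $A_{\mu_u}(s)\le Ks^\beta$ such that $\max_{\nu\in\{\mu,\mu_u\}}\pr_\nu[\dK(\wh\nu,\nu^{*n})\ge c]\ge1/3$ for all $n\ge u$.
\end{itemize}
\end{theorem}

For finite variance the bound in (i) is $\min\{1;\sqrt{n/u}\}$. For $n\le u$ it is attained by the empirical law of $\lfloor u/n\rfloor$ block sums. For $h_n\asymp n^{1/\alpha}$ the bound shows that the exponent $\alpha/(2\alpha-2)$ in Theorem \ref{higher}(ii) cannot be improved locally uniformly, even if the tail is known.

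\begin{remark}
Let $\rho$ be as in Theorem \ref{upper}(ii) and different from the mean. The total claim, centered by $nm$ and divided by $Q(1/n)$, converges to a stable law together with its $p$th absolute moment \cite{IL}. By (\ref{kusuoka}) below, $\RR$ is continuous for this convergence and strictly positive at nondegenerate centered laws. So the safety loading is of exact order $Q(1/n)/n$. By (\ref{scale}) below, the ratio of the error bound in Theorem \ref{upper}(ii) to the safety loading tends to zero whenever $\eps\psi_\alpha(nt)$ does. This is the case for $n$ of order $u$, in contrast to (\ref{LZ}).\hfill$\Diamond$
\end{remark}

\section{Illustration of Assumption \ref{ass}}\label{illustration}

The results on premiums apply with $p=1$ to the Average Value at Risk and to coherent expectiles. Theorem \ref{upper} also covers the one-sided $p$th moment risk measure for $p<\alpha_1$. The Value at Risk is covered through $\dK$: if the error is at most $\zeta$, the estimate at level $\gamma$ lies between the true values at the levels $\gamma-\zeta$ and $\gamma+\zeta$. The statements below concern orders of magnitude. We have not optimized constants, and we make no claim about small samples.

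\subsection{Polynomial speed}\label{poly}

If $T(x)=c\,x^{-\alpha}(1+O(x^{-\alpha\beta}))$, we may take $A(s)=Ks^\beta$, and then $k\asymp u^{2\beta/(2\beta+1)}$. Condition (\ref{horizon}) becomes
\[
 n=o\Big(u^{1+\frac{\beta(2-\alpha)}{(2\beta+1)(\alpha-1)}}\Big)\ \ (1<\alpha<2),\qquad
 \log n=o\big(u^{\frac{\beta}{4\beta+2}}\big)\ \ (\alpha=1),\qquad
 \log n=o\big(u^{\frac{\beta}{2\beta+1}}\big)\ \ (\alpha<1).
\]
For $1<\alpha<2$ the optimal rate for the individual premium is $u^{-(\beta+1-1/\alpha)/(2\beta+1)}$. The empirical mean only has the rate $u^{-(1-1/\alpha)}$. Rounding the claims to a monetary unit preserves the condition, with $\min\{\beta;1/\alpha\}$ in place of $\beta$.

\subsection{Logarithmic speed}

The log-gamma law has a tail of the form $c\,x^{-\alpha}(\log x)^{\gamma}(1+O(1/\log x))$. Here we may take $A(s)=K/\log(e/s)$, and $k\asymp(\log u)^2$. For $1<\alpha<2$ condition (\ref{horizon}) reads $n=o(u(\log u)^{(2-\alpha)/(\alpha-1)})$, which still includes the regime of \cite{LZ}.

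\subsection{Tails with an expansion}

Let $1<\alpha<2$, and let $T$ be a sum of $J$ powers with leading term $c\,x^{-\alpha}$, up to an error $O(x^{-\alpha(1+\beta)})$. Then Theorem \ref{higher}(i) with $k_0=k\asymp u^{2\beta/(2\beta+1)}$ yields the rates of Section \ref{poly} for this larger $\beta$. Burr, Fr\'echet and inverse gamma laws have complete expansions.

So does the model $T(x)=p(1+x/b)^{-a}$ used in the simulations of \cite{LZ}. It has $\alpha=a$, and $\beta=1/a$ for a single power. Take $a=3/2$. The empirical mean has rate $u^{-1/3}$. Theorem \ref{upper} gives the rate $u^{-3/7}$ for the premium and covers $n=o(u^{9/7})$. Theorem \ref{higher} gives the rate $u^{-1/2+o(1)}$ and covers $n\le u^\varrho$ for every $\varrho<3/2$.

\section{Proofs}\label{proofs}

We first collect some consequences of Assumption \ref{ass} and four lemmas. Constants $c,C>0$, and those hidden in $\asymp$, may change from line to line and have the dependence stated in Section \ref{results}. ``Small'' means smaller than such a constant. Fix $\ua\in(0,\alpha_1)$, with $\ua>1$ if $\alpha_1>1$. Fix also $\oa\in(\max\{1;\alpha_2\},2)$ and $\vartheta\in(1/2,1/\oa)$, and put $R:=12^{1/\ua}$.

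Iterating the definition of $A_\mu$ gives
\begin{equation}\label{iter}
 \Big|\log\frac{T(xy)}{T(x)}+\alpha\log y\Big|\le A_\mu(s)(1+2\log y)\qquad\text{if }x>0,\ T(x)\le s,\ y\ge1 .
\end{equation}
Choose $s_0\le1/4$ with $2A(s_0)\le\min\{1;\alpha_1-\ua;\oa-\alpha_2\}$, and put $x_0:=Q(s_0)$. We have $x_0>0$, for otherwise $x\downarrow0$ would give $\alpha\log2\le A(s_0)$. By (\ref{iter}),
\begin{equation}\label{potter}
 \tfrac12y^{-\oa}\le T(xy)/T(x)\le2y^{-\ua}\qquad\text{for }x\ge x_0,\ y\ge1 .
\end{equation}
In particular $T(Rx)\le T(x)/6$ for $x\ge x_0$. For $s\le s_0$ we have
\begin{equation}\label{quant}
 cs\le T(Q(s))\le s,\qquad T(x)\le Cs\,(Q(s)/x)^{\oa}\quad\text{for }0<x\le Q(s).
\end{equation}
The first bound follows from $T(Q(s)/2)>s$ and $A_\mu\le A(1)$. The last one follows from (\ref{potter}) and, for $x<x_0$, from $T(x)\le1\le CT(x_0)$.

Given $t\le s_0$ and $n\ge1/t$, we write throughout
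\[
 z:=nt,\qquad \xi:=Q(t),\qquad b:=Q(1/n),\qquad B:=b/\xi,\qquad H(B):=1+\int_1^By^{-\alpha}\log y\,dy .
\]
By (\ref{potter})--(\ref{quant}) we have $\log B\le C(1+\log z)$. If $A_\mu(t)(1+\log z)\le5$, then (\ref{iter}) yields, for every fixed $M\ge1$,
\begin{equation}\label{scale}
 T(\xi y)\asymp t\,y^{-\alpha}\quad(1\le y\le MB),\qquad B\asymp z^{1/\alpha},\qquad \frac zB\,H(B)\asymp\psi_\alpha(z).
\end{equation}
For the last relation use $H(2y)\le CH(y)$ and substitute $y=(z/v)^{1/\alpha}$ in $H(z^{1/\alpha})$. We also note that $\psi_\alpha(z)\ge c(1+\log z)$ for all $z\ge1$.

The first lemma compares convolution powers from above and from below. It rests on the telescoping identity that is familiar from pseudomoment estimates \cite{Zol}.

\begin{lemma}\label{conv}
Let $\nu$ be a law on $[0,\infty)$.
\begin{itemize}
\item[(i)] Let $\mu\in\MM(A)$ and $n\ge1/s_0$. If $|T_\nu-T|\le D$ for a nonincreasing function $D$ with $D\le T/2$ on $[x_0,b]$, then
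\[
 \dK(\nu^{*n},\mu^{*n})\le C\,\frac nb\Big(x_0D(0)+\int_0^bD(x)\,dx\Big).
\]
\item[(ii)] Let $\mu$ be any law on $[0,\infty)$ and $T_\nu\ge T$. Let $h>0$ be such that $T(h)\le1/8$ and some interval of length $h$ has $\mu^{*n}$-mass at least $7/8$. Then
\[
 \dK(\nu^{*n},\mu^{*n})\ge\min\Big\{\frac18;\ \frac{n}{6h}\int_0^h(T_\nu-T)(x)\,dx\Big\}.
\]
For $\mu\in\MM(A)$ and $n\ge1/s_0$ one can take $h=Mb$ with any sufficiently large constant $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\lambda_i:=\mu^{*i}*\nu^{*(n-1-i)}$, and extend $T_\nu-T$ by zero to the negative axis. Then
\begin{equation}\label{tele}
 \mu^{*n}((-\infty,w])-\nu^{*n}((-\infty,w])=\sum_{i=0}^{n-1}\int(T_\nu-T)(w-y)\,\lambda_i(dy).
\end{equation}

(i): We claim that each $\lambda_i$ gives mass at most $Cx_0/b$ to every interval of length $x_0$. We may assume $b\ge2Rx_0$. The measure $\lambda_i$ contains at least $n/4$ factors equal to one law $\pi\in\{\mu,\nu\}$. Let $\varphi$ be the characteristic function of $\pi$, and let $2Rx_0\le x\le b$. Then $\pi([0,x_0])\ge1/2$ and
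\[
 \pi((x/R,x])\ge\tfrac12T(x/R)-\tfrac32T(x)\ge T(x).
\]
So the difference of two independent variables with law $\pi$ lies in $[x/(2R),x]$ with probability at least $T(x)/2$. Hence
\[
 1-|\varphi(1/x)|^2\ge cT(x)\ge c\,n^{-1}(b/x)^{\ua}.
\]
By Esseen's inequality \cite[Chapter III]{Pet}, the mass of an interval of length $h$ is at most $Ch$ times the integral over $[0,1/h]$ of the modulus of the characteristic function. With $h=2Rx_0$ we obtain the bound
\[
 Cx_0\Big(\frac1b+\int_{1/b}^\infty e^{-c(bv)^{\ua}}dv\Big)\le\frac{Cx_0}{b},
\]
as claimed. Now cut $[0,b]$ into intervals of length $x_0$. Each integral in (\ref{tele}) is in absolute value at most $C(x_0/b)\sum_{0\le j\le b/x_0}D(jx_0)+D(b)$. The assertion follows since $D$ is nonincreasing.

(ii): Assume that the distance is below $1/8$, and let $[a,a+h]$ be the given interval. The law $\lambda_i*\mu$ lies stochastically between $\mu^{*n}$ and $\nu^{*n}$, so it gives this interval mass at least $5/8$. Thus $\lambda_i([a-h,a+h])\ge1/2$. Integrating (\ref{tele}) over $w\in[a-h,a+2h]$ gives the bound.

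For the last statement choose a constant $M'$ with $nT(M'b)\le2M'^{-\ua}\le1/16$. By (\ref{quant}), the sum of the claims truncated at $M'b$ has variance at most $2n\int_0^{M'b}xT(x)\,dx\le Cb^2$. It remains to apply Chebyshev's inequality.
\end{proof}

Let $\rho:L^p\to\mathbb R$ be law-invariant and coherent, on an atomless probability space, and let $1/p+1/q=1$. Then $\rho(X)$ is the maximum of $\ex[ZX]$ over an $L^q$-bounded set of probability densities $Z$; see \cite{KR}. By law invariance and the Hardy--Littlewood inequality,
\begin{equation}\label{kusuoka}
 \RR(\nu)=\max_{\phi\in\Phi}\int_0^1Q_\nu(s)\phi(s)\,ds,
\end{equation}
where $\Phi$ is a set of nonincreasing probability densities on $(0,1)$ with $\|\phi\|_q\le L$ for some constant $L$.

\begin{lemma}\label{risk}
Let $1\le p\le2$, and let $\mu$ be a law on $[0,\infty)$ with finite $p$th moment. For every $n$ there is a nonincreasing probability density $g$ on $(0,1)$ such that, for every other such law $\nu$,
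\begin{equation}\label{subgrad}
 \frac{\RR(\nu^{*n})-\RR(\mu^{*n})}{n}\ge\int_0^\infty\int_{T(x)}^{T_\nu(x)}g(s)\,ds\,dx .
\end{equation}
Moreover $1-Ls^{1/p}\le g(s)\le L(1+(ns)^{1/p-1})$ for all $s$, and $|g(s)-1|\le L(ns)^{-1/2}$ for $s\le1/2$.
\end{lemma}

\begin{proof}
Let $U_1,\ldots,U_n,W$ be independent and uniform on $(0,1)$. Put $S:=\sum_iQ(U_i)$ and $S':=\sum_iQ_\nu(U_i)$. The variable $V:=T_{\mu^{*n}}(S)+W\mu^{*n}(\{S\})$ is uniform, and $S=Q_{\mu^{*n}}(V)$ a.s. Let $\phi$ attain the maximum in (\ref{kusuoka}) for $\mu^{*n}$, and put $Z:=\phi(V)$. Then $\ex[ZS]=\RR(\mu^{*n})$ and $\ex[ZS']\le\RR(\nu^{*n})$.

For fixed $W$ the variable $Z$ is a nondecreasing function of $S$. So $g(s):=\ex[Z\,|\,U_1=s]$ is a nonincreasing density. By symmetry $\ex[Z(S'-S)]=n\int_0^1(Q_\nu-Q)g\,ds$, and Fubini's theorem gives (\ref{subgrad}).

H\"older's inequality yields $\int_0^sg\le Ls^{1/p}$, hence $g(s)\ge\int_s^1g\ge1-Ls^{1/p}$. Let $G:=\#\{i:U_i\le s\}$. Size biasing and Jensen's inequality give $\ex[G^p]\le ns(1+ns)^{p-1}$. Thus $ns\,g(s)\le\ex[ZG]\le L\|G\|_p$ implies the upper bound. Finally,
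\[
 \max\{s(g(s)-1);\ (1-s)(1-g(s))\}\le\int_0^s(g-1)=\frac1n\,\ex[Z(G-ns)]\le L\sqrt{s/n},
\]
which proves the last assertion.
\end{proof}

The function $\ell$ satisfies $\ell\ge1$ and
\begin{equation}\label{ell}
 |\ell(v)^2-\ell(v')^2|\le\frac1e\Big|\log\frac{1+v}{1+v'}\Big|\le\frac1e\min\Big\{|\sqrt v-\sqrt{v'}|;\ \Big|\log\frac v{v'}\Big|\Big\}.
\end{equation}
On $\Omega_u$ it follows that $|\ell(N(x))-\ell(uT(x))|\le5$, and so $\ell(N(x))\asymp\ell(uT(x))$.

\begin{lemma}\label{band}
For every law $\mu$ on $[0,\infty)$ we have $\pr[\Omega_u]\ge1-\delta$.
\end{lemma}

\begin{proof}
Write $Y_i=Q(U_i)$ with independent uniform $U_i$, and let $G(s):=\#\{i\le u:U_i<s\}$. Then $N=G\circ T$. For $j\ge0$ put $\sigma_j:=\min\{1;2^j/u\}$ and $w_j:=2\ell(2^j)$. Okamoto's binomial inequalities \cite{Oka} state that $|\sqrt{G(\sigma_j)}-\sqrt{u\sigma_j}|>w_j$ has probability at most $2e^{-w_j^2}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, applied conditionally on $G(\sigma_j)$, the same bound holds for the event
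\[
 \sup_{s\le\sigma_j}|G(s)-G(\sigma_j)s/\sigma_j|>w_j\sqrt{G(\sigma_j)}.
\]
The numbers $\log(1+2^j)$ are at least $0.4$ apart. So the union of all these events has probability at most $8\delta\sum_{i\ge0}(e+0.4\,i)^{-4}\le\delta$.

Outside this union fix $s$, let $j\ge0$ be minimal with $us\le2^j$, and put $\Lambda:=|\sqrt{G(s)}-\sqrt{us}|$. If $j\ge1$, then $s/\sigma_j\ge1/2$, and comparison with $\sqrt{G(\sigma_j)s/\sigma_j}$ gives $\Lambda\le(1+\sqrt2)w_j$. If $j=0$, then $\Lambda\le1+w_0$. In both cases $\Lambda\le5\ell(2^j)$. By (\ref{ell}),
\[
 \Lambda^2\le25\big(\ell(G(s))^2+(\log2+\Lambda)/e\big)\le32\,\ell(G(s))^2+9.2\,\Lambda\,\ell(G(s)).
\]
This implies $\Lambda\le12\,\ell(G(s))$.
\end{proof}

\begin{lemma}\label{fit}
Let $\mu\in\MM(A)$, $t\le s_0$, and let $\eps$ be small. Assume that a function $P$ of the form used in $\mathcal P$, but with real parameters, satisfies
\[
 |\log(P(\xi y)/T(\xi y))|\le\eps(1+2\log y)\qquad\text{for all }y\ge1 .
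\]
Then there is $x_1\in[\xi,C\xi]$ such that on $\Omega_u$ we have $\wh\tau<x_1$ and
\begin{equation}\label{body}
 |\overline T-T|\le C\eps t\,(T/t)^\vartheta\le C\eps T\qquad\text{on }[0,ex_1].
\end{equation}
\end{lemma}

\begin{proof}
Let $x=\xi y$ with $y\ge1$. By (\ref{potter}) we have $\max\{T(x);P(x)\}\le Cty^{-\ua/2}$. By (\ref{potter}), (\ref{quant}) and (\ref{ell}) we have $\ell(k)\le C\ell(N(x))(1+\log y)^{1/2}$. Therefore
\[
 |\sqrt{uT(x)}-\sqrt{uP(x)}|\le C\sqrt k\,y^{-\ua/4}\,\eps(1+\log y)\le C\ell(N(x))\,y^{-\ua/4}(1+\log y)^{3/2}.
\]
This is at most $\ell(N(x))/2$ for $y\ge M$, where $M\ge1$ is a constant. Choose a rational $\tau_0\in[M\xi,2M\xi]$ and $P'\in\mathcal P$ with $u|P'-P|\le1/4$ on $[\tau_0,\infty)$. Then $(\tau_0,P')$ is admissible, so $N(\wh\tau)\ge N(\tau_0)$.

Put $x_1:=R\tau_0$. For $x\le ex_1$ we have $v:=uT(x)\ge ck$. Both $\sqrt{N(x)}$ and $(u\overline T(x))^{1/2}$ differ from $\sqrt v$ by at most
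\[
 25\,\ell(N(x))\le C\ell(v)\le C\ell(k)(v/k)^{\vartheta-1/2}=C\eps\sqrt v\,(v/k)^{\vartheta-1}\le C\eps\sqrt v .
\]
This proves (\ref{body}), and the same bound for $N/u$ in place of $\overline T$. For small $\eps$ it follows that
\[
 N(x_1)\le2uT(x_1)\le uT(\tau_0)/3<N(\tau_0)\le N(\wh\tau).
\]
Hence $\wh\tau<x_1$.
\end{proof}

We will use two further facts. First, if $|\overline T-T|\le D$ with a nonincreasing $D$, then $|\wt T-T|\le D$ by (\ref{est}). Second, (\ref{quant}) and $\vartheta\oa<1$ give
\begin{equation}\label{bodyint}
 \int_0^{y\xi}(T(x)/t)^\vartheta\,dx\le C\xi\,y^{1-\vartheta\oa}\quad(0<y\le1),\qquad x_0\,(T(0)/t)^\vartheta\le C\xi .
\end{equation}
The second bound follows from the first because $T>s_0$ on $[0,x_0)$. In (\ref{bodyint}) the condition $\alpha<2$ is decisive: the accumulated error of the empirical body is dominated by its upper end.

\subsection{Proof of Theorem \ref{upper}}

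We may assume that $\eps$ is small, since (i) is trivial otherwise. Then $A(t)\le\eps$ implies $t\le s_0$. By (\ref{iter}), Lemma \ref{fit} applies to $P(x):=T(\xi)(x/\xi)^{-\alpha}$. The function $\log(\wh P/P)$ is affine in $\log x$, and by (\ref{body}) it is at most $C\eps$ in absolute value at $x_1$ and at $ex_1$. Together with (\ref{iter}) and (\ref{body}) this gives
\[
 |\log(\overline T(\xi y)/T(\xi y))|\le C\eps(1+\log y)\qquad\text{for all }y\ge1 .
\]
Consequently $|\overline T-T|\le D$, and hence $|\wt T-T|\le D$, for the nonincreasing function
\begin{equation}\label{D}
 D(x):=C\eps t\cdot\begin{cases}(T(x)/t)^\vartheta,&x<\xi,\\[2pt] (x/\xi)^{-\alpha'}\big(1+\alpha'\log(x/\xi)\big),&x\ge\xi.\end{cases}
\end{equation}
Here $\alpha':=\alpha-C'\eps\ge\ua$ with a suitable constant $C'$.

(i): Since $\psi_\alpha(z)\ge c(1+\log z)$, we may assume that $\eps(1+\log z)$ is small. Then (\ref{scale}) holds, $y^{C'\eps}\le2$ for $1\le y\le B$, and $D\le T/2$ on $[0,b]$. Lemma \ref{conv}(i) and (\ref{bodyint}) yield
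\[
 \dK(\wt\mu_u^{\,*n},\mu^{*n})\le C\,\frac nb\,\eps t\xi\Big(1+\int_1^By^{-\alpha}(1+\log y)\,dy\Big)\le C\eps\,\frac zB\,H(B)\le C\eps\,\psi_\alpha(z).
\]

(ii): For small $\eps$ the law $\wt\mu_u$ has a finite $p$th moment by (\ref{D}). Apply Lemma \ref{risk} at $\mu$ and at $\wt\mu_u$. For either of the two densities $g$, the inequality $|w^{1/p}-1|\le|w-1|$, $w\ge0$, gives
\[
 \Big|\int_{T(x)}^{\wt T(x)}(1+g(s))\,ds\Big|\le E(x):=CD(x)\big(1+(nT(x))^{1/p-1}\big).
\]
For $x<\xi$ we have $nT(x)\ge1$, so $E(x)\le CD(x)$. For $y\ge1$ we have $nT(\xi y)\ge cy^{-\alpha-2\eps}$ by (\ref{iter}), so
\[
 E(\xi y)\le C\eps t\,y^{-\alpha/p+C\eps}(1+\log y).
\]
Since $\alpha/p\ge\alpha_1/p>1$, this and (\ref{bodyint}) give $\int_0^\infty E\le C\eps t\xi$, which proves (ii).

(iii): We have $\wt m_u-m=\int_0^\infty(\wt T-T)\,dx$. So the remainder is in absolute value at most the larger of the two integrals $\int_0^\infty|\int_{T(x)}^{\wt T(x)}(g-1)\,ds|\,dx$. By the bounds in (ii), the range $x\notin[\xi/M,M\xi]$ contributes at most $CM^{-c}\eps t\xi$, for any $M\ge1$.

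Now fix $M$ and let $\eps\to0$, which forces $t\to0$. On $[\xi/M,M\xi]$ both $T$ and $\wt T$ eventually lie between $c_Mt$ and $1/2$, with $c_M>0$ depending on $M$. By the last bound of Lemma \ref{risk}, this range contributes at most $C(c_Mz)^{-1/2}\eps t\xi$. Letting $z\to\infty$ and then $M\to\infty$ proves (iii).

For (\ref{consistent}) let $k$ solve $A(k/u)=k^{-1/2}$, which is possible for large $u$. Then $k\to\infty$. Since $\psi_\alpha(z)\le\psi_{\oa}(z)\le Cz^{1-1/\oa}$, part (i) bounds the supremum on $\Omega_u$ by $CM\ell(k)k^{1/2-1/\oa}$ as soon as $k\ge M$. This tends to zero.\qed

\subsection{Proof of Theorem \ref{higher}}

We use the following inequality of Tur\'an type \cite{Tur}. If $f(w)=\sum_{j=1}^Mc_je^{-\lambda_jw}$ with real $c_j$ and $\lambda_j\ge0$, then
\begin{equation}\label{turan}
 |f(w)|\le\sum_{i=0}^{M-1}\frac{(2Mw)^i}{i!}\ \sup_{[0,1]}|f|\qquad\text{for all }w\ge0 .
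\end{equation}
To see this, write $w=w_0+l/M$ with an integer $l\ge0$ and $w_0\in[0,1/M)$, and put $v_j:=e^{-\lambda_j/M}\in(0,1]$. The linear functional $\pi\mapsto\sum_jc_je^{-\lambda_jw_0}\pi(v_j)$ on polynomials maps $v^i$ to $f(w_0+i/M)$. It takes the same value at $v^l$ as at the Newton interpolation polynomial $\sum_{i<M}d_i\prod_{j\le i}(v-v_j)$ of $v^l$. By the mean value theorem for divided differences, $0\le d_i\le\binom li\le(Mw)^i/i!$. The absolute values of the coefficients of the $i$th product sum to at most $2^i$. This proves (\ref{turan}).

(i): We take $\eps_0\le s_0$, so that Lemma \ref{fit} applies to $P$. On $[x_1,ex_1]$ it gives $\wh P=\overline T>0$ and $|\wh P-P|\le C\eps t$. Apply (\ref{turan}) with $M=2J$ to $f(w):=e^{\alpha_1w}(\wh P-P)(x_1e^w)$. With $\kappa:=\alpha_1-\ua\in(0,1)$, the sum in (\ref{turan}) is at most $(2M/\kappa)^Me^{\kappa w}$. Hence
\[
 |\wh P(x)-P(x)|\le(CJ)^{2J}\eps t\,(x/\xi)^{-\ua}\qquad\text{for }x\ge x_1 .
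\]
Moreover $|P-T|\le2\eps T$ on $[\xi,\infty)$. In view of (\ref{potter}) and (\ref{body}) we obtain $|\wt T-T|\le D$ for the nonincreasing function
\[
 D(x):=(CJ)^{2J}\eps t\cdot\begin{cases}(T(x)/t)^\vartheta,&x<\xi,\\ (x/\xi)^{-\ua},&x\ge\xi.\end{cases}
\]
By (\ref{bodyint}) and $\ua>1$ we have $I:=x_0D(0)+\int_0^\infty D\le(CJ)^{2J}\eps t\xi$, with a larger $C$. Lemma \ref{risk} with $p=1$ bounds the error of the individual premium by $2LI$ for every $n$.

For $x\in[x_0,b]$ we have $xD(x)\le I$, and $xT(x)\ge cb/n$ by (\ref{potter})--(\ref{quant}). So $D\le T/2$ on $[x_0,b]$ if $nI/b$ is small, and then Lemma \ref{conv}(i) bounds the Kolmogorov distance by $CnI/b$. If $nI/b$ is not small, this bound is trivial.

(ii): By Lemma \ref{band} and the Borel--Cantelli lemma, almost surely $\Omega_u$ occurs for all large $u$. Fix $\zeta\in(0,1/4)$ and take $t:=u^{-\zeta}$. Then $u^{-1/2}\le\eps\to0$. A fixed finite section of the expansion has relative error $O(1/u)$ on $[Q(t),\infty)$. So (i) applies for large $u$. We have $(CJ)^{2J}\ell(k)=u^{o(1)}$ and $Q(s)\asymp s^{-1/\alpha}$ as $s\to0$. Thus
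\[
 \Delta=u^{-1/2+o(1)}\,t^{1/2-1/\alpha}=O(u^{-1/2+\zeta}),\qquad \frac{n\Delta}{Q(1/n)}=O\big(n^{1-1/\alpha}u^{-1/2+\zeta}\big).
\]
Both assertions follow because $\zeta$ is arbitrary.\qed

\subsection{Proof of Theorem \ref{lower}}

For $t\le s_0$ and $\eta\in(0,1/4]$ let $\mu_{t,\eta}$ be the law with tail function $T\max\{1;t/T\}^\eta$. It has index $(1-\eta)\alpha$ and the same upper $t$-quantile as $\mu$. It is the image under $Q$ of the density $f_{t,\eta}$ which equals $(1-\eta)(t/s)^\eta$ on $(0,t)$ and $1$ on $[t,1)$. For $t'\le t$ a direct integration gives
\begin{equation}\label{chi}
 \int_0^1f_{t,\eta}f_{t',\eta'}\,ds=1+\frac{\eta\eta'}{1-\eta-\eta'}\,t'\Big(\frac t{t'}\Big)^\eta .
\end{equation}

We first check that
\begin{equation}\label{member}
 A_\mu\le A/2\ \text{ and }\ \eta\le A(t)/4\qquad\Longrightarrow\qquad A_{\mu_{t,\eta}}\le A .
\end{equation}
Let $1\le y\le2$ and $w:=\log(T(x)/T(xy))$, and let $w'$ be the same quantity for $\mu_{t,\eta}$. If $T(x)\le t$, then $w'=(1-\eta)w$, so the deviation from the power law does not increase. If $T(x)>t$, then $(1-\eta)w\le w'\le w$, and so
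\[
 |w'-(1-\eta)\alpha\log y|\le|w-\alpha\log y|+2\eta\le A(T(x)).
\]
Since the new tail function is at least $T$, (\ref{member}) follows.

Next we separate the convolution powers for $n\ge1/t$. On $[\xi,\infty)$ the difference of the tail functions is at least $\eta T\log(t/T)$. Apply Lemma \ref{conv}(ii) with $h=Mb$ and $M\ge\max\{2;2R\}$. The range $[b,2b]$ alone gives
\begin{equation}\label{sep1}
 \dK(\mu_{t,\eta}^{*n},\mu^{*n})\ge c\min\{1;\eta\log z\}.
\end{equation}
This uses no property of $\mu$ other than (\ref{potter})--(\ref{quant}). If $A_\mu(t)\le4\eta$, we even have
\begin{equation}\label{sep2}
 \dK(\mu_{t,\eta}^{*n},\mu^{*n})\ge c\min\{1;\eta\,\psi_\alpha(z)\}.
\end{equation}
Indeed, by (\ref{sep1}) we may assume $\eta\log z\le1$, so that (\ref{scale}) holds. For $y\ge R$ we have $\log(t/T(\xi y))\ge\frac12\ua\log y$ by (\ref{potter}). So the integral in Lemma \ref{conv}(ii) is at least
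\[
 c\,\eta t\xi\int_R^{MB}y^{-\alpha}\log y\,dy\ge c\,\eta t\xi\,H(B),
\]
and (\ref{sep2}) follows from (\ref{scale}).

(i): As $u\to\infty$ we have $t\to0$ and $k\to\infty$. Put $\eta:=k^{-1/2}/4$ and $\mu_u:=\mu_{t,\eta}$. By (\ref{member}), $\mu_u\in\MM(A)$ for large $u$. By (\ref{chi}) the $\chi^2$-divergence of the two samples is at most $(1+2t\eta^2)^u-1\le e^{1/8}-1$. So their total variation distance is below $1/3$. Hence every estimator misses one of the two targets, by at least half their distance, with probability at least $1/3$. The first assertion now follows from (\ref{sep2}).

For the second one note that the tail functions differ only where both are at most $t$. In Lemma \ref{risk} we have $g\ge1/2$ on $(0,t]$ for large $u$. Integration over $[R\xi,2R\xi]$ in (\ref{subgrad}) thus gives $\frac1n(\RR(\mu_u^{*n})-\RR(\mu^{*n}))\ge c\,\eta t\xi$.

(ii): Choose $I:=\lceil\sqrt{\log u}\,\rceil$ values of $\beta$ from $\beta_1$ to $\beta_2$ for which the numbers $1/(2\beta+1)$ are equally spaced. For the $j$th value put $t_j:=k_\beta/u$, $\eta_j:=A_\beta(t_j)/4$ and $\nu_j:=\mu_{t_j,\eta_j}$. Then $ut_j\eta_j^2=\frac1{16}\log\log u$, and any two of the $t_j$ differ by a factor of at least $e^{c\sqrt{\log u}}$. For large $u$ both $\mu$ and $\nu_j$ belong to $\MM(A_\beta)$, by (\ref{member}).

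By (\ref{chi}), the $\chi^2$-divergence of the mixture $I^{-1}\sum_j\nu_j^{\otimes u}$ from $\mu^{\otimes u}$ is at most
\[
 I^{-1}(\log u)^{1/8}+\exp\big(e^{-c\sqrt{\log u}}\log\log u\big)-1\ \longrightarrow\ 0 .
\]
Let $2r_j$ be the lower bound (\ref{sep2}) for $\nu_j$, with the constant belonging to $\MM(A_{\beta_2})$. Consider the event $\mathcal E:=\{\dK(\wh\nu,\mu^{*n})<\min_jr_j\}$. If $\pr_\mu[\mathcal E]\le1/2$, the assertion holds for $\nu=\mu$ and the $\beta$ that minimizes $r_j$. Otherwise $\pr_{\nu_j}[\mathcal E]\ge1/3$ for some $j$ when $u$ is large, and on $\mathcal E$ we have $\dK(\wh\nu,\nu_j^{*n})\ge r_j$.

(iii): Suppose that such estimators exist. Choose $\eta_j\in(0,1/4]$ with $\alpha_2\prod_j(1-\eta_j)\ge\alpha_1$. Let $\nu_1$ have the tail function $\min\{1;x^{-\alpha_2}\}$. Define recursively $\nu_{j+1}:=(\nu_j)_{t_j,\eta_j}$ with $t_j:=e^{1/\eta_j}/u_j$. The integers $u_j$ are taken so large that $t_j\le1/4$ decreases and $u_jt_{j+1}\le1/j$; one further requirement follows below.

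Each function $-\log T_{\nu_j}(e^y)$ is continuous and piecewise linear on $[0,\infty)$, with slopes in $[\alpha_1,\alpha_2]$. So (\ref{potter})--(\ref{quant}) hold with $s_0=1/4$, uniformly in $j$. By (\ref{sep1}) we have $\dK(\nu_j^{*u_j},\nu_{j+1}^{*u_j})\ge c$ with $c$ independent of $j$.

By (\ref{chi}), the likelihood ratio of $\nu_{j+1}^{\otimes u_j}$ with respect to $\nu_j^{\otimes u_j}$ has a second moment bounded independently of $u_j$. By consistency at $\nu_j$ and the Cauchy--Schwarz inequality, we can therefore take $u_j$ so large that
\[
 \pr_{\nu_{j+1}}\big[\dK(\wh\nu_{u_j},\nu_j^{*u_j})\le c/3\big]\ge3/4 .
\]
The laws $\nu_j$ converge to a law $\nu$ with index $\alpha_2\prod_j(1-\eta_j)$, whose total variation distance from $\nu_{j+1}$ is at most $t_{j+1}=o(1/u_j)$. Hence $\pr_\nu[\dK(\wh\nu_{u_j},\nu^{*u_j})\ge c/3]\ge1/2$ for all large $j$, which is a contradiction.\qed

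\subsection{Proof of Theorem \ref{barrier}}

In both parts we construct $\mu_u$ with $T_{\mu_u}\ge T$ and with $\chi^2$-divergence at most $1/(8u)$ from $\mu$. As in the proof of Theorem \ref{lower}(i), it then suffices to separate the convolution powers.

(i): Choose $x'<x''$ such that $[0,x']$ and $(x',x'']$ have positive mass, and let $\pi'$ and $\pi''$ be the corresponding conditional laws. Put $\mu_u:=\mu+c\,u^{-1/2}(\pi''-\pi')$ with small $c>0$. The difference $T_{\mu_u}-T$ is nonnegative, vanishes beyond $x''$, and has an integral of order $u^{-1/2}$. Lemma \ref{conv}(ii) applies with $h=Mh_n\ge x''$ for a constant $M$ depending on $\mu$. For finite variance this is Chebyshev's inequality. In the other case it is the last statement of that lemma, after enlarging $M$ for finitely many $n$. The assertion follows.

(ii): Summing the bound on $A_\mu$ over dyadic ranges shows that $T(x)\asymp x^{-2}$ for large $x$. Put $t:=u^{-1/(2\beta+1)}$, $\eta:=c\,(u\log u)^{-1/2}$ and
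\[
 \omega(s):=s\big(\max\{s;t\}^{-1/2}-1\big),\qquad T_{\mu_u}:=T+\eta\,\omega(T).
\]
The law $\mu_u$ is the image under $Q$ of the density $1+\eta\omega'$. Since $\int_0^1\omega'^2\le C\log u$, the bound on the divergence holds for small $c$.

The function $\log(1+\eta\,\omega(s)/s)$ is constant on $(0,t]$ and takes values in $[0,\eta t^{-1/2}]$. For large $u$ we have $\eta t^{-1/2}\le Kt^\beta/2$. So $\mu_u$ has index $2$ and $A_{\mu_u}(s)\le Ks^\beta$.

Let $n\ge u$. Truncation at a multiple of $\sqrt n$ and Chebyshev's inequality show that Lemma \ref{conv}(ii) applies with $h=M\sqrt{n\log n}$. The range where $t\le T\le1/4$ gives $\int_0^h\omega(T)\,dx\ge c\log u$. Therefore
\[
 \dK(\mu_u^{*n},\mu^{*n})\ge c\min\Big\{1;\Big(\frac{n\log u}{u\log n}\Big)^{1/2}\Big\}=c ,
\]
which completes the proof.\qed

\end{document}
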